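\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\GF}{\mathsf{G}\cdot\mathcal{F}}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\re}{Re}

\newtheorem{teo}{Theorem}[section]
\newtheorem*{teo*}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{fed}[teo]{Definition}
\newtheorem{exa}[teo]{Example}

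\begin{document}

\title[Convex potentials and finitely supported generators]{Minimization of convex potentials over frames with finitely supported generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Benedetto--Fickus theorem to filter banks with finite impulse response. Among complex filters of a given length and a common norm, every local minimizer of a smooth strictly convex potential is a global minimizer, and it generates a tight frame for $\ell^2(\ZZ)$ or an orthogonal system. We prove the same for Gabor windows whose length is at least the least common multiple of the time step and the number of channels. Every other critical point has a direction of negative curvature. The statement can fail when the support is not an interval, and it fails for $2\times 2$ filters on $\ZZ^2$.
\end{abstract}
\maketitle

\section{Introduction}

A countable family $\{\psi_i\}$ in a Hilbert space is a \emph{frame} if the series $Sx=\sum_i\langle x,\psi_i\rangle\psi_i$ defines a bounded invertible operator, the \emph{frame operator}. The frame is \emph{tight} if $S$ is a multiple of the identity. In that case a vector is recovered from its coefficients without inverting any operator.

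Benedetto and Fickus \cite{BF} proved that tight frames can be found by local search. Among families of $m\geq d$ unit vectors in $\CC^d$, every local minimizer of the frame potential $\tr(S^2)$ is tight. Casazza et al.\ \cite{CFKLT} treated unequal norms. Massey and Ruiz \cite{MR} introduced the convex potentials $\tr f(S)$, showed that their global minimizers do not depend on the strictly convex function $f$, and asked whether all local minimizers are global. The answer is affirmative \cite{MRS,MRiS}. See \cite{MNSV} for other proofs of the Benedetto--Fickus theorem.

Most frames used in signal processing are orbits of a few generators under translations and modulations. The frame potential of such systems on a finite cyclic group was studied by Fickus, Johnson, Kornelson and Okoudjou \cite{FJKO}. Convex potentials for related structures appear in \cite[Section 4.2]{MR} and \cite{BMS,BMRS}. These works place no restriction on the length of the generators, so the Fourier transform splits the system into finite frames that can be perturbed one at a time. In practice the generators must be short \cite{BHF,CV}. The finite frames are then the values of one matrix polynomial of bounded degree, and they cannot be moved separately. We show that local minimizers are nevertheless global.

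Fix positive integers $d$, $M$, $m$, $N$, and let $\FF$ be $\RR$ or $\CC$. We identify $\FF^N$ with the $\FF$-valued sequences in $\ell^2(\ZZ)$ supported in $\{0,\ldots,N-1\}$. Put $(\tau x)(k)=x(k-1)$ and $(\chi x)(k)=e^{2\pi ik/M}x(k)$. A family $\cF=\{\phi_j\}_{j=1}^m\subset\FF^N$ generates the \emph{Gabor system}
\[
\GF=\{M^{-1/2}\,\tau^{dk}\chi^l\phi_j:\ k\in\ZZ,\ 0\leq l<M,\ 1\leq j\leq m\}.
\]
For $M=1$ this is the \emph{filter bank} with filters $\phi_j$ and decimation factor $d$. If $S^\cF$ is the frame operator of $\GF$, the potential associated with $f$ is the trace of $f(S^\cF)$ over one period:
\[
P_f(\cF)=\sum_{i=0}^{d-1}\langle f(S^\cF)e_i,e_i\rangle .
\]
For $M=1$ and $f(x)=x^2$ it equals $\sum_{i,j,k}|\langle\phi_i,\tau^{dk}\phi_j\rangle|^2$. Given $c>0$ and positive numbers $\ba=(a_j)_{j=1}^m$, we minimize $P_f$ over
\[
\cA(c)=\Big\{\cF:\ \sum_j\|\phi_j\|^2=c\Big\},\qquad
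\cB(\ba)=\{\cF:\ \|\phi_j\|^2=a_j\ \text{ for all } j\},
\]
with the topology of $(\FF^N)^m$.

Call $\cF$ \emph{optimal} if $\GF$ is a tight frame for $\ell^2(\ZZ)$ when $mM\geq d$, or an orthogonal system of vectors of equal norm when $mM\leq d$. An optimal family minimizes every convex potential (Corollary \ref{bound}).

\begin{teo*}[A]
Let $f\in C^2[0,\infty)$ be strictly convex, and let $M=1$, $N\geq d$ and $\FF=\CC$. Let $\cF$ be a local minimizer of $P_f$ in $\cB(\ba)$.
\begin{itemize}
\item[a)] If $a_1=\cdots=a_m$, then $\cF$ is optimal.
\item[b)] For arbitrary $\ba$, either $\cF$ is optimal or it splits into two nonempty, mutually orthogonal subfamilies that have no norm in common.
\end{itemize}
\end{teo*}

When $N=d$ the translates do not overlap. Part a) is then the Benedetto--Fickus theorem for convex potentials, and part b) corresponds to the result of \cite[Section 5]{MR} on families with no orthogonal splitting.

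If only the total energy is prescribed, we can also treat modulations and real generators.

\begin{teo*}[B]
Let $f\in C^2[0,\infty)$ be strictly convex and let $N\geq\lcm(d,M)$. Suppose that $\FF=\CC$, or that $\FF=\RR$ and $mM\neq d$. Then every local minimizer of $P_f$ in $\cA(c)$ is optimal.
\end{teo*}

In particular, for $M>d$, a real or complex window of length $N$ and norm one that locally minimizes $P_f$ generates a tight Gabor frame.

Both proofs use only the first and second order conditions for a minimum. It follows that the gradient flow of the frame potential converges to an optimal family from almost every starting point. Theorem (B) also applies to the orthogonality penalty for one dimensional convolutional layers \cite{WCCY,AMM}. The shape of the support matters: Example \ref{counter} gives a local minimizer that is not global for the support $\{0,1,3,4\}$, and for a $2\times2$ square in $\ZZ^2$.

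The closest earlier result with a bound on the degree is due to Legat, Yuan and Parrilo \cite{LYP}. They showed that fitting a nonnegative scalar polynomial in one variable by a sum of two or more squares has no spurious second order critical points. This corresponds to $d=1$ and a quadratic $f$. For matrix polynomials and general targets such points do exist, by work of Blekherman, Sinn, Velasco and Zhang \cite{BSVZ}. We take two ideas from these papers. One is to test the Hessian on variations that leave the Grammian unchanged to first order. The other is to obtain new equations from null vectors of the Hessian.

Our argument uses the fact that $P_f$ is a function of $FF^*$ and also of $F^*F$, where $F$ is the polyphase matrix. At a critical point this gives two identities between functions in the Hardy space. From them we build a meromorphic function $\mu$ in the disc, with poles related to the zeros of $F$. Variations with poles at these zeros show that $\mu$ is holomorphic and that the mean of $\re\mu$ on the circle is nonnegative. Strict convexity makes this mean negative unless the system is tight on its span.

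Section \ref{prelim} collects facts about matrix functions on the circle. Section \ref{symbols} expresses $P_f$ in terms of the polyphase matrix. Section \ref{graded} describes the stable critical points in that language. In Section \ref{main} we prove Theorems (A) and (B), give applications, and state the cases that remain open. The study of $\mu$ is carried out in the Appendix.

\section{Preliminaries}\label{prelim}

We write $\TT$ for the unit circle, $\DD$ for the open unit disc, and $\int$ for the mean over $\TT$. For matrix functions on $\TT$, the adjoint $X^*$ is taken pointwise and $\langle X,Y\rangle=\int\tr(Y^*X)$. The \emph{frequencies} of $X$ are the indices of its nonzero Fourier coefficients. The space $H^2$ consists of the square integrable functions with no negative frequencies, which we also regard as holomorphic functions in $\DD$. We call $X$ \emph{real} if its Fourier coefficients are real, that is, if $X(\bar z)=\overline{X(z)}$.

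\begin{fed}\label{def graded}
Let $n\geq1$ and $L\geq n-1$ be integers and let $\omega=e^{2\pi i/n}$. Let $D$ and $D'$ be diagonal matrices of sizes $p$ and $q$ whose diagonal entries are powers of $\omega$. A $p\times q$ function $X$ is \emph{graded} if $X(\omega z)=DX(z)D'$. A $p\times p$ function $K$ is \emph{invariant} if $K(\omega z)=DK(z)D^*$. The \emph{graded space} $\cP$ is the space of graded polynomials of degree at most $L$ with coefficients in $\FF$.
\end{fed}

Thus $X$ is graded when the frequencies of each entry $X_{ij}$ are integers $k$ with $\omega^k=D_{ii}D'_{jj}$. The transposes of the elements of $\cP$ form another graded space. For $F,Z\in\cP$ we write
\[
S=FF^*,\qquad G=F^*F,\qquad \tF=z^LF^*,\qquad \delta(Z)=F^*Z+Z^*F .
\]
Note that $\tF$ is a polynomial of degree at most $L$.

We say that $X$ \emph{has a gap} if it has no frequencies in $[0,L]$. Suppose that $X$ is graded, and real if $\FF=\RR$. Then $X$ has a gap if and only if $\re\langle X,Z\rangle=0$ for every $Z\in\cP$.

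\begin{lem}\label{gap}
Let $F\in\cP$, and let $R$ be a square integrable $p\times q$ function with a gap. Write
\[
R=(zA)^*+z^{L+1}B,\qquad A,B\in H^2 .
\]
If $F^*R$ and $RF^*$ are self-adjoint on $\TT$, then
\begin{equation}\label{two}
\tF B=AF\qquad\text{and}\qquad B\tF=FA .
\end{equation}
\end{lem}

\begin{proof}
We have $F^*R=z\tF B+(zAF)^*$. The part of this function with positive frequencies is $z\tF B$, and the corresponding part of its adjoint is $zAF$. The second identity follows in the same way from $RF^*=zB\tF+(zFA)^*$.
\end{proof}

The next lemma provides a variation that raises the rank of a partial isometry.

\begin{lem}\label{raise}
Let $F\in\cP$ satisfy $G=s\Pi$ and $S=s\Pi'$, where $s>0$ and the values of $\Pi$ and $\Pi'$ on $\TT$ are orthogonal projections of rank $r<\min(p,q)$. Then there is $Z\in\cP$ with
\[
\Pi\,\delta(Z)\,\Pi=0\qquad\text{and}\qquad (I-\Pi')\,Z\,(I-\Pi)\neq0 .
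\]
\end{lem}

\begin{proof}
Consider the closed subspaces
\[
\cN=\{w\in H^2(\CC^q):Fw=0\},\qquad \cN'=\{u\in H^2(\CC^p):\tF u=0\}.
\]
They contain the columns of $z^L(I-\Pi)$ and of $z^L(I-\Pi')$ respectively. Hence they are nonzero, and so are $\cN\ominus z\cN$ and $\cN'\ominus z\cN'$.

The last two spaces are preserved by the unitary maps $w\mapsto D'w(\omega z)$ and $u\mapsto D^*u(\omega z)$, whose $n$-th powers are the identity. Choose unit eigenvectors $w\in\cN\ominus z\cN$ and $u\in\cN'\ominus z\cN'$. If $\FF=\RR$ we can take them real, since the spectral projections of these maps only delete Fourier coefficients of the entries. As $w\perp z^kw$ for all $k\geq1$, we have $\|w(z)\|=1$ a.e.\ on $\TT$, and likewise for $u$. Choose $0\leq k\leq n-1$ so that $X=z^kuw^*$ is graded. Note that $X=(I-\Pi')X(I-\Pi)$.

Suppose that no $Z$ as in the statement exists. Then the functional $Z\mapsto\re\langle X,Z\rangle$ vanishes on the kernel of the real linear map $Z\mapsto\Pi\delta(Z)\Pi$ on $\cP$. So there is $Y$ in the range of this map with
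\[
\re\langle X,Z\rangle=\tfrac12\langle Y,\Pi\delta(Z)\Pi\rangle=\re\langle FY,Z\rangle\qquad(Z\in\cP).
\]
Therefore the graded function $R=X-FY$ has a gap. Both $F^*R=-sY$ and $RF^*=-FYF^*$ are self-adjoint, so Lemma \ref{gap} applies. By \eqref{two}, $Bw\in\cN'$ and $Au\in\cN$. Since $F^*u=0$ and $0\leq k\leq L$, we get
\[
1=\langle Xw,z^ku\rangle=\langle Rw,z^ku\rangle
=\langle w,z^{k+1}Au\rangle+\langle z^{L+1-k}Bw,u\rangle=0,
\]
a contradiction.
\end{proof}

We recall two facts from calculus. Let $f\in C^2[0,\infty)$, extended in any way to a $C^2$ function on $\RR$. Then $X\mapsto\tr f(X)$ is of class $C^2$ on self-adjoint matrices, with gradient $f'(X)$. In an eigenbasis of $X$, the derivative $df'(X)$ of the gradient multiplies the $(a,b)$ entry by the divided difference of $f'$ at the eigenvalues $\lambda_a,\lambda_b$ \cite[Theorem V.3.3]{Bh}.

At a critical point of a $C^2$ function on a product of spheres, there are multipliers for which the Lagrangian has zero gradient. The point is \emph{second order critical} if the Hessian $\cQ$ of the Lagrangian is positive semidefinite on the tangent space. Every local minimizer is second order critical. If $Z$ and $W$ lie in a subspace on which $\cQ$ is positive semidefinite, the Cauchy--Schwarz inequality gives
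\begin{equation}\label{null}
\cQ(Z,Z)=0\ \Longrightarrow\ \cQ(Z,W)=0 .
\end{equation}

\section{Preliminaries on filter banks and Gabor systems}\label{symbols}

From now on $N\geq\lcm(d,M)$. For $x\in\ell^2(\ZZ)$ let $\hat x$ be the column with entries
\[
\hat x_i(z)=\sum_{k\equiv i\ (\mathrm{mod}\ d)}x(k)\,z^k,\qquad 0\leq i<d .
\]
The map $x\mapsto\hat x$ is an isometry into $L^2(\TT,\CC^d)$. For $0\leq t<M$, let $\phi_{t,j}$ be the product of $\phi_j$ and the indicator function of $t+M\ZZ$. The \emph{symbol} of $\cF$ is the $d\times mM$ matrix $F$ with columns $\hat\phi_{t,j}$. It is a form of the polyphase matrix \cite{BHF,CV} and of the Zibulski--Zeevi matrix \cite{ZZ}.

\begin{pro}\label{symbol}
Let $F$ be the symbol of $\cF$.
\begin{enumerate}
\item We have $\widehat{S^\cF x}=FF^*\hat x$ and $P_f(\cF)=\int\tr f(FF^*)$. The frame operator of $\GF$ is $sI$ if and only if $FF^*=sI$, and its Grammian is $sI$ if and only if $F^*F=sI$.
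\item Let $g=\gcd(d,M)$. After a permutation of rows and columns, $F$ is block diagonal with blocks $F_0,\ldots,F_{g-1}$ of size $(d/g)\times(mM/g)$. The map $\cF\mapsto(F_e)_e$ is an isometry from $(\FF^N)^m$ onto a direct sum of graded spaces with $n=\lcm(d,M)$ and $L=N-1$.
\end{enumerate}
\end{pro}

\begin{proof}
The vectors $M^{-1/2}\chi^l\phi_j$ are obtained from the $\phi_{t,j}$ by the unitary Fourier matrix of order $M$. Hence $\GF$ and $\{\tau^{dk}\phi_{t,j}\}$ have the same frame operator and unitarily equivalent Grammians. Item (1) now follows from the identities
\[
\widehat{\tau^dx}=z^d\hat x,\qquad \hat y^*\hat x=\sum_k\langle x,\tau^{dk}y\rangle z^{dk},
\]
and from the fact that $\hat e_i$ is $z^i$ times the $i$-th coordinate vector for $0\leq i<d$.

The entry of $F$ in row $i$ and column $(t,j)$ collects the terms $\phi_j(k)z^k$ with $k\equiv i\pmod d$ and $k\equiv t\pmod M$. There are none unless $i\equiv t\pmod g$, which gives the blocks. Write $g=\beta d+\beta'M$ with integers $\beta,\beta'$. If $i\equiv t\pmod g$, the two congruences are equivalent to
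\[
k\equiv i\beta'M/g+t\beta d/g\pmod n .
\]
The right side is the sum of a term depending on the row and a term depending on the column. This proves (2).
\end{proof}

\begin{cor}\label{bound}
Let $r_0=\min(d,mM)$. For every convex $f$ and every $\cF\in\cA(c)$,
\[
P_f(\cF)\geq r_0\,f(c/r_0)+(d-r_0)\,f(0).
\]
The family $\cF$ is optimal if and only if some $s>0$ is an eigenvalue of $FF^*$ of multiplicity $r_0$ at every point of $\TT$. In that case equality holds.
\end{cor}

\begin{proof}
The matrix $FF^*$ has rank at most $r_0$ and $\int\tr(FF^*)=c$. Apply Jensen's inequality to its $r_0$ largest eigenvalues, and use Proposition \ref{symbol}.
\end{proof}

The proof of the following lemma is the innovation argument familiar from the Wold decomposition.

\begin{lem}\label{wold}
Let $M=1$ and $\FF=\CC$. Suppose that $S^\cF=sP$, where $s>0$ and $P\neq I$ is an orthogonal projection. Then some nonzero $u\in\CC^N$ is orthogonal to all of $\GF$.
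\end{lem}

\begin{proof}
Let $\cH_k$ be the closed span of $\{(I-P)e_i:i<kd\}$. Then $\cH_k\subset\cH_{k+1}=\tau^d\cH_k$. If $i<d$, then $S^\cF e_i$ is a combination of translates $\tau^{dk}\phi_j$ with $k\leq0$. Since $d\leq N$, the elements of $\cH_1$ are supported in $(-\infty,N-1]$. It follows that $\bigcap_k\cH_k=\{0\}$.

The union of the $\cH_k$ is dense in the range of $I-P$, so $\cH_0\neq\cH_1$. Take $0\neq u\in\cH_1\ominus\cH_0$. For $i<0$ we have $u(i)=\langle u,(I-P)e_i\rangle=0$. Hence $u\in\CC^N$, and $S^\cF u=0$.
\end{proof}

\section{Convex potentials defined on graded spaces}\label{graded}

In this section $\cP$ is a graded space, $f\in C^2[0,\infty)$ is strictly convex and $\kappa\in\RR$. The function $h=f'-\kappa$ is strictly increasing. Consider
\[
\Lambda(F)=\int\tr f(F^*F)-\kappa\|F\|^2\qquad(F\in\cP).
\]
The derivative of $\Lambda$ at $F$ is $Z\mapsto2\re\langle Fh(G),Z\rangle$, and its Hessian is
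\begin{equation}\label{hessian}
\cQ(Z,W)=\big\langle df'(G)[\delta(Z)],\,\delta(W)\big\rangle+2\re\langle Zh(G),W\rangle .
\end{equation}

\begin{fed}\label{stable}
Let $\mathcal V_F$ be the set of $Z\in\cP$ such that $\re\langle Z,F\Gamma\rangle=0$ for every constant real diagonal matrix $\Gamma$. We say that $F$ is \emph{stable} if it is a critical point of $\Lambda$ and $\cQ$ is positive semidefinite on $\mathcal V_F$.
\end{fed}

The elements of $\mathcal V_F$ are the variations that preserve the norm of each column to first order.

\begin{lem}\label{syzygy}
Let $F$ be stable. Then $Fh(G)$ has a gap. If $Z\in\cP$ and $\delta(Z)=0$, then $\langle Zh(G),Z\rangle\geq0$, and in case of equality $Zh(G)$ has a gap.
\end{lem}

\begin{proof}
The functions $Fh(G)$ and $Zh(G)$ are graded, and they are real if $\FF=\RR$. So the first claim says that $F$ is critical.

Let $\delta(Z)=0$. Then $2\re\langle Z,F\Gamma\rangle=\int\tr(\Gamma\delta(Z))=0$, so $Z\in\mathcal V_F$. By \eqref{hessian}, $\cQ(Z,W)=2\re\langle Zh(G),W\rangle$ for all $W\in\cP$. Taking $W=Z$ gives the inequality.

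In case of equality, \eqref{null} gives $\re\langle Zh(G),W\rangle=0$ for $W\in\mathcal V_F$. For the remaining directions, $F^*Z=-Z^*F$ yields
\[
\langle Zh(G),F\Gamma\rangle=-\langle Fh(G),Z\Gamma\rangle=0 .
\]
Since $\cP$ is the sum of $\mathcal V_F$ and the space of all $F\Gamma$, the function $Zh(G)$ has a gap.
\end{proof}

The following theorem is the main step. It is proved in the Appendix.

\begin{teo}\label{key}
Let $F\in\cP$ be stable. Suppose that $\FF=\CC$, or that $\FF=\RR$ and $q<p$. Then, for every $z\in\TT$, each nonzero eigenvalue of $G(z)$ is a zero of $h$.
\end{teo}

As $h$ has at most one zero, $F$ is then a constant multiple of a partial isometry. Its rank is constant on $\TT$ by continuity. It remains to rule out a deficient rank.

\begin{pro}\label{rank}
Let $s>0$ and $h(s)=0$, and let $F$ be as in Lemma \ref{raise}. Then there is $Z\in\cP$ with $\re\langle Z,F\rangle=0$ and $\cQ(Z,Z)<0$.
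\end{pro}

\begin{proof}
Take $Z$ from Lemma \ref{raise}. With respect to $\Pi$ and $I-\Pi$, both diagonal blocks of $\delta(Z)$ vanish. In particular $2\re\langle Z,F\rangle=\int\tr\delta(Z)=0$.

The other two blocks are $F^*Z(I-\Pi)$ and its adjoint, so $\|\delta(Z)\|^2=2s\|\Pi'Z(I-\Pi)\|^2$. The map $df'(G)$ multiplies these blocks by $(h(s)-h(0))/s=-h(0)/s$. Also $h(G)=h(0)(I-\Pi)$. Hence \eqref{hessian} gives
\begin{align*}
\cQ(Z,Z)&=-2h(0)\|\Pi'Z(I-\Pi)\|^2+2h(0)\|Z(I-\Pi)\|^2\\
&=2h(0)\,\|(I-\Pi')Z(I-\Pi)\|^2 .
\end{align*}
This is negative because $h(0)<h(s)=0$.
\end{proof}

\section{From symbols to frames}\label{main}

We return to families of generators, with $f\in C^2[0,\infty)$ strictly convex. By Proposition \ref{symbol}, for every $\kappa\in\RR$,
\begin{equation}\label{lagr}
P_f(\cF)-\kappa\sum_j\|\phi_j\|^2=\sum_{e}\Lambda(F_e)+(d-mM)f(0).
\end{equation}

\begin{teo}\label{energy}
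Suppose that $\FF=\CC$, or that $\FF=\RR$ and $mM\neq d$. Then every second order critical point of $P_f$ on $\cA(c)$ is optimal.
\end{teo}

\begin{proof}
Let $\kappa$ be the Lagrange multiplier at such a point. By \eqref{lagr}, each block $F_e$ is a critical point of $\Lambda$, and its Hessian is positive semidefinite on $\{Z:\re\langle Z,F_e\rangle=0\}$. In particular $F_e$ is stable. Its transpose is stable too, since transposition is an isometry that changes $\Lambda$ by a constant.

Theorem \ref{key} applies to $F_e$ or to its transpose, because the blocks are not square when $\FF=\RR$. So all nonzero eigenvalues of $F_e^*F_e$ are zeros of $h$. Some block is nonzero, hence $h$ has a zero $s>0$, and each $F_e^*F_e/s$ is a projection of constant rank. By Proposition \ref{rank} this rank is $\min(d,mM)/g$. Now apply Corollary \ref{bound}.
\end{proof}

On $\cB(\ba)$ each generator has its own multiplier, and we have to compare them.

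\begin{lem}\label{mult}
Let $M=1$ and $\FF=\CC$. Let $\cF$ be a second order critical point of $P_f$ on $\cB(\ba)$, with Lagrangian $P_f-\sum_j\kappa_j\|\phi_j\|^2$. If $\kappa_i\neq\kappa_j$, then $\phi_i\perp\phi_j$ and $a_i\neq a_j$.
\end{lem}

\begin{proof}
Let $T$ be the compression of $f'(S^\cF)$ to $\CC^N$. By Proposition \ref{symbol}, the gradient of the Lagrangian has components $2(T-\kappa_l)\phi_l$. Thus $T\phi_l=\kappa_l\phi_l$ for all $l$, and $\phi_i\perp\phi_j$ because $T$ is self-adjoint.

Let $Z$ and $W$ be the tangent vectors with components $(\phi_j,-\phi_i)$ and $(\phi_j,\phi_i)$ in positions $(i,j)$, and zero elsewhere. Then $Z$ is the velocity of the rotation
\[
(\phi_i,\phi_j)\longmapsto(\cos\theta\,\phi_i+\sin\theta\,\phi_j,\ \cos\theta\,\phi_j-\sin\theta\,\phi_i),
\]
which changes neither $S^\cF$ nor $T$. The derivative of the gradient along this curve at $\theta=0$ is $2(\kappa_j-\kappa_i)W$. Therefore the Hessian satisfies
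\[
\cQ(Z,Z)=2(\kappa_j-\kappa_i)(a_j-a_i),\qquad \cQ(Z,W)=2(\kappa_j-\kappa_i)(a_j+a_i)\neq0 .
\]
By \eqref{null}, $a_i\neq a_j$.
\end{proof}

\begin{teo}\label{norms}
Let $M=1$ and $\FF=\CC$. Let $\cF$ be a second order critical point of $P_f$ on $\cB(\ba)$. If $\cF$ does not split into two nonempty, mutually orthogonal subfamilies with no norm in common, then $\cF$ is optimal.
\end{teo}

\begin{proof}
By Lemma \ref{mult} all the multipliers have the same value $\kappa$. The symbol $F$ consists of one $d\times m$ block, and the tangent space of $\cB(\ba)$ corresponds to $\mathcal V_F$. So $F$ is stable by \eqref{lagr}. By Theorem \ref{key}, $h$ has a zero $s>0$ and $G/s$ is a projection of constant rank $r$.

Suppose that $r<\min(d,m)$. Then $S^\cF/s$ is a projection different from $I$. Lemma \ref{wold} gives a nonzero $u\in\CC^N$ with $F^*\hat u=0$. Let $Z_j\in\cP$ have $\hat u$ as its $j$-th column and zeros elsewhere. Then $\delta(Z_j)=0$, and
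\[
\sum_{j=1}^m\langle Z_jh(G),Z_j\rangle=\int\hat u^*\hat u\ \tr h(G)=(m-r)\,h(0)\,\|u\|^2<0 .
\]
This contradicts Lemma \ref{syzygy}. Hence $r=\min(d,m)$, and $\cF$ is optimal by Corollary \ref{bound}.
\end{proof}

Since local minimizers are second order critical, Theorem \ref{norms} proves Theorem (A) and Theorem \ref{energy} proves Theorem (B).

\subsection{Applications}

\begin{cor}
In the setting of Theorem {\rm(A)\,a)} or of Theorem {\rm(B)}, let $f(x)=x^k$ for an integer $k\geq2$. Then the negative gradient flow of $P_f$ on the constraint set converges to an optimal family from almost every starting point.
\end{cor}

\begin{proof}
The function $P_f$ is a polynomial on a compact real analytic manifold, so every trajectory converges to a critical point \cite{Lo}. The time one map of the flow is a diffeomorphism. At a critical point that is not optimal, its derivative has an eigenvalue larger than one, by Theorems \ref{energy} and \ref{norms}. For a $C^1$ map with invertible derivative, the set of points whose orbits converge to such fixed points has measure zero \cite{Lee}.
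\end{proof}

\begin{exa}[Mean squared error and entropy]
The functions $1/x$, $-\log x$ and $x\log x$ are not of class $C^2$ at $0$. If $\GF$ is a frame, however, the spectra of all nearby frame operators lie in some interval $[\varepsilon,\infty)$ with $\varepsilon>0$. There each of these functions agrees with a strictly convex function in $C^2[0,\infty)$. So Theorems (A) and (B) hold for the local minimizers of these potentials that generate frames.
\end{exa}

\begin{exa}[Orthogonal convolutional layers]
Consider a real one dimensional convolutional layer with $C$ input channels, $m$ output channels, stride $\sigma$ and kernel size $k_0\geq\sigma$. Interleaving the input channels turns it into a filter bank with $d=C\sigma$ and $N=Ck_0$. The orthogonality penalty of \cite{WCCY,AMM} is
\[
\sum_{i,j,k}\big|\langle\phi_i,\tau^{dk}\phi_j\rangle-\delta_{ij}\delta_{k0}\big|^2=P_f(\cF)-2\sum_j\|\phi_j\|^2+m,\qquad f(x)=x^2 .
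\]
It is minimized without constraints. If $m\neq d$, all its local minimizers are global.

Indeed, $0$ is not a local minimizer. So a local minimizer lies in some $\cA(c)$, and it is optimal by Theorem (B). On its positive multiples the penalty equals $c^2/r_0-2c+m$ as a function of the energy $c$. Hence $c=r_0$, and Corollary \ref{bound} shows that the value $m-r_0$ is the global minimum.
\end{exa}

\subsection{Other supports}

\begin{exa}\label{counter}
Let $d=M=m=1$ and $f(x)=x^2$, and consider unit vectors $\phi$ supported in $\{0,1,3,4\}$. The minimum of $P_f$ is $1$, attained at $e_0$. Put $b_k=|\phi(k)|^2$. Expanding the autocorrelations gives
\begin{align*}
P_f(\phi)&=2-\sum_k b_k^2+8\re\big(\phi(1)\phi(3)\overline{\phi(0)\phi(4)}\big)\\
&\geq2-\sum_k b_k^2-8\sqrt{b_0b_1b_3b_4}\,.
\end{align*}
If $b_k=(1+\varepsilon_k)/4$ with $\sum_k\varepsilon_k=0$, the last expression equals
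\[
\frac54+\frac1{16}\sum_k\varepsilon_k^2+O(\|\varepsilon\|^3).
\]
So $\phi=\frac12(e_0+e_1+e_3-e_4)$, where $P_f=5/4$, is a local minimizer that is not global.

The same formula holds for the translates in $\ell^2(\ZZ^2)$ of a filter supported in $\{0,1\}^2$, if $(i,j)$ is labelled $i+3j$. Thus Theorems (A) and (B) do not extend to two variables.
\end{exa}

Our method does not settle the following cases.

\medskip

\noindent{\bf Problem.} Let $M=1$ and $N>d$. For unequal norms, is a local minimizer in $\cB(\ba)$ global when it splits as in Theorem (A)\,b)? Does Theorem (A) hold for real filters, and does Theorem (B) hold for real filters when $m=d$?

\section{APPENDIX: Variations with poles at the zeros of the symbol}

We prove Theorem \ref{key}. We keep its hypotheses throughout, and we may assume that $F\neq0$.

Put $R=Fh(G)=h(S)F$. This function has a gap, and $F^*R=Gh(G)$ and $RF^*=Sh(S)$ are self-adjoint. Let $A,B\in H^2$ be as in Lemma \ref{gap}, and set
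\[
E=zFA=zB\tF,\qquad\text{so that}\qquad Sh(S)=RF^*=E+E^* .
\]

Let $r$ be the largest rank of $F$ on $\TT$. Let $\Sigma\subset\TT$ be the finite set where the rank is smaller; it satisfies $\omega\Sigma=\Sigma$. On $\TT\setminus\Sigma$ consider the Moore--Penrose inverses $S^\dagger$ and $G^\dagger$, and the projection $\Pi=GG^\dagger=G^\dagger G$.

These are rational functions with no poles on $\TT\setminus\Sigma$. Indeed, if $\det(x-G)=x^{q-r}\gamma(x)$, then $\Pi=I-\gamma(G)/\gamma(0)$ and $G^\dagger=(G+I-\Pi)^{-1}\Pi$. The same applies to $S$. We use the same letters for their rational extensions, so that $G=z^{-L}\tF F$. The identities
\[
\Pi^2=\Pi,\qquad F\Pi=F,\qquad \Pi\tF=\tF,\qquad S^\dagger F=FG^\dagger
\]
remain valid off the circle.

Define a meromorphic function in $\DD$ by
\[
\mu=\tr(S^\dagger E)=z\tr(G^\dagger AF).
\]
If $\lambda_1,\ldots,\lambda_r$ are the $r$ largest eigenvalues of $G$, the boundary values of $\mu$ satisfy
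\begin{equation}\label{remu}
2\re\mu=\tr\big(S^\dagger Sh(S)\big)=\sum_{a=1}^rh(\lambda_a)\qquad\text{a.e. on }\TT .
\end{equation}

Call a rational $p\times p$ function $K$ \emph{admissible} if $K^*=-K$ on $\TT$ and $KF\in\cP$. In that case $\delta(KF)=0$ and $KFh(G)=KR$. So Lemma \ref{syzygy} gives
\begin{equation}\label{eta}
\eta(K):=\langle KR,KF\rangle=-\int2\re\tr(K^2E)\ \geq\ 0,
\end{equation}
and $KR$ has a gap whenever $\eta(K)=0$.

\begin{lem}\label{interior}
Let $\alpha\in\DD$. At least one of the following statements holds for meromorphic germs at $\alpha$.
\begin{itemize}
\item[(a)] If $y$ is a row and $yF$ is holomorphic, then $z^{n-1}yB$ is holomorphic.
\item[(b)] If $x$ is a column and $\tF x$ is holomorphic, then $z^{n-1}Ax$ is holomorphic.
\end{itemize}
\end{lem}

\begin{proof}
Let $\cJ$ be the set of rational $p\times p$ functions $J$, with all finite poles in $\DD$, such that $JF$ and $\tF J$ are polynomials. It is a $\CC[z]$-module that contains the polynomials. Since $F$ is graded, $\cJ$ is preserved by the map $\pi J=D^*J(\omega z)D$.

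For $J\in\cJ$, let $J_-$ be $J$ minus its polynomial part. It has only negative frequencies. Hence $J_-F$ and $\tF J_-$ are polynomials of degree less than $L$, and $J_-^*F=z^L(\tF J_-)^*$ is a polynomial of degree at most $L$.

Suppose that $J$ is invariant, and real if $\FF=\RR$. Then $J_--J_-^*$ is admissible. The functions $E$, $J_-E=z(J_-F)A$ and $EJ_-=zB(\tF J_-)$ belong to $zH^2$, while $J_-^*$ is bounded and belongs to $H^2$. So the terms of \eqref{eta} that contain $J_-^*$ have mean zero, and
\begin{equation}\label{flip}
\eta(J_--J_-^*)=-2\re\int\tr(J_-^2E).
\end{equation}

Next, we have
\[
J_-R=J_-(zA)^*+z^{L+1}J_-B,\qquad (J_-^*R)^*=zAJ_-+z^{-L-1}B^*J_- .
\]
Comparing frequencies, we obtain
\begin{equation}\label{gaps}
\begin{split}
J_-R\text{ has a gap}&\iff JB\text{ has no frequencies in }[-L-1,-1],\\
J_-^*R\text{ has a gap}&\iff AJ\text{ has no frequencies in }[-L-1,-1].
\end{split}
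\end{equation}

\smallskip

\emph{The complex case.} Let $J\in\cJ$ be invariant. Replacing $J$ by $iJ$ changes the sign of \eqref{flip}. Both values are nonnegative, so both are zero. Thus $(J_--J_-^*)R$ and $i(J_-+J_-^*)R$ have gaps, and therefore so do $J_-R$ and $J_-^*R$.

Apply this and \eqref{gaps} to $z^{nk}J$ for every $k\geq0$. Since $L+1\geq n$, we find that $JB$ and $AJ$ have no negative frequencies.

A general $J\in\cJ$ is a sum $\sum_{e=0}^{n-1}J_e$ with $J_e\in\cJ$ and $\pi J_e=\omega^{-e}J_e$. Each $z^eJ_e$ is invariant. Consequently
\begin{equation}\label{holo}
z^{n-1}JB\quad\text{and}\quad z^{n-1}AJ\quad\text{are holomorphic in }\DD .
\end{equation}

Now suppose that $y$ violates (a) and $x$ violates (b). Let $k$ be the larger of their pole orders at $\alpha$. Put $t=z-\alpha$ and $J=t^kxy$. Then $JF=(t^kx)(yF)$ and $\tF J=(\tF x)(t^ky)$ are holomorphic at $\alpha$, so the principal part of $J$ lies in $\cJ$. By \eqref{holo}, both
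\[
(t^kx)(z^{n-1}yB)\qquad\text{and}\qquad(z^{n-1}Ax)(t^ky)
\]
are holomorphic at $\alpha$. But one of $t^kx$ and $t^ky$ does not vanish at $\alpha$. This contradicts the choice of $y$ or of $x$.

\smallskip

\emph{The real case.} We prove (a). First we claim that $Ax=0$ for every polynomial column $x$ with $\tF x=0$.

For such an $x$ we have $R^*x=0$. For a polynomial column $w$ with $Fw=0$ we have $Rw=0$. These equations say that
\begin{equation}\label{shrink}
Ax=-z^{-L-2}B^*x,\qquad Bw=-z^{-L-2}A^*w .
\end{equation}
So $Ax$ and $Bw$ are polynomials of smaller degree than $x$ and $w$ respectively. By \eqref{two}, $F(Ax)=0$ and $\tF(Bw)=0$.

Suppose that $x$ is a counterexample to the claim of least degree, and let $w=Ax$. By minimality $A(Bw)=0$. The first equation in \eqref{shrink} gives $B^*Bw=0$, so $Bw=0$. The second then gives $A^*Ax=0$, so $Ax=0$. This proves the claim.

Let $\cJ_0=\{J\in\cJ:\tF J=0\}$. This submodule is preserved by $\pi$ and by conjugation of coefficients. For $J\in\cJ_0$ we have $EJ=0$, and $AJ=0$ by the claim.

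Let $J\in\cJ_0$ be real and invariant, with polynomial part $C$. Then
\[
\tr(J_-^2E)=\tr(J_-EJ_-)=-\tr(J_-EC)\in zH^2 .
\]
So \eqref{flip} vanishes and $(J_--J_-^*)R$ has a gap. By \eqref{gaps}, $J_-^*R$ has a gap. Hence $J_-R$ has one too.

Every invariant element of $\cJ_0$ is a complex combination of real ones. The two steps that led to \eqref{holo} therefore show that $z^{n-1}JB$ is holomorphic in $\DD$ for all $J\in\cJ_0$.

Since $q<p$, there is a polynomial column $\xi$ with $\tF\xi=0$. Dividing by the greatest common divisor of its entries, we may assume that it vanishes nowhere. If $y$ is as in (a) and $y_-$ is its principal part, then $\xi y_-\in\cJ_0$. Hence $z^{n-1}\xi y_-B$ is holomorphic at $\alpha$, and (a) follows.
\end{proof}

\begin{lem}\label{muholo}
The function $\mu$ is holomorphic in $\DD$, and $\mu(0)=0$.
\end{lem}

\begin{proof}
Fix $\alpha\in\DD$ and put $t=z-\alpha$. Suppose that alternative (a) of Lemma \ref{interior} holds.

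Write $F=U\Delta V$ in Smith form. Here $U$ and $V$ are holomorphic and invertible near $\alpha$, and the only nonzero entries of $\Delta$ are $\Delta_{ii}=t^{k_i}$ for $i\leq r$. Apply (a) to $t^{-k}$ times the $i$-th row of $U^{-1}$, with $k=k_i$ if $i\leq r$ and with arbitrary $k$ if $i>r$. It follows that the $i$-th row of $z^{n-1}U^{-1}B$ is divisible by $t^{k_i}$ if $i\leq r$, and is zero otherwise. Therefore $z^{n-1}B=FY$ for some $Y$ that is holomorphic at $\alpha$.

By \eqref{two}, $z^{n-1}AF=z^LGY$. Since $F=F\Pi$, we get
\[
z^{n-1-L}G^\dagger AF=\Pi Y=\Pi Y\Pi .
\]

If (b) holds, the same argument applied to the transpose of $\tF$ gives $z^{n-1}A=Y\tF$ with $Y$ holomorphic at $\alpha$. Since $AF=\tF B$ and $\tF=\Pi\tF$, we get
\[
z^{n-1-L}AFG^\dagger=Y\Pi=\Pi Y\Pi .
\]

In both cases $z^{n-2-L}\mu=\tr(\Pi Y\Pi)$. Moreover, for $z\neq\alpha$ near $\alpha$, the matrix $Y(z)$ is block triangular with respect to the range and the kernel of the idempotent $\Pi(z)$. So this trace is a sum of $r$ eigenvalues of $Y(z)$. It is therefore bounded near $\alpha$, even if $\Pi$ has a pole there. Thus $z^{n-2-L}\mu$ is holomorphic in $\DD$, and the lemma follows because $L+2-n\geq1$.
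\end{proof}

It remains to deal with the singularities of $\mu$ on the circle.

\begin{lem}\label{boundary}
There are finitely many $p\times p$ functions $K^0_j$, meromorphic in a neighbourhood of $\Sigma$, with the following properties.
\begin{enumerate}
\item Each $K_j^0$ is invariant, skew-adjoint on $\TT$, and real if $\FF=\RR$.
\item The functions $K_j^0F$ and $\tF K_j^0$ are holomorphic near $\Sigma$.
\item In the part of $\DD$ near $\Sigma$ we have $\sum_j\tr\big((K_j^0)^2E\big)=-\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
Given (1), we have $\tF K_j^0=-z^L(K_j^0F)^*$ on $\TT$. So (2) follows once $K_j^0F$ is known to be bounded on $\TT$ near $\Sigma$.

\smallskip

\emph{The complex case.} One function suffices. Let $\zeta\in\Sigma$. By Rellich's theorem \cite[II.6]{Ka}, a self-adjoint matrix that depends analytically on a real parameter has analytic eigenvalues and analytic orthonormal eigenvectors. A nonnegative analytic function of one real variable is locally the square of a real analytic function. Hence, on an arc around $\zeta$,
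\[
S=\sum_{a=1}^r\sigma_a^2\,u_au_a^*,
\]
where the $\sigma_a$ are real analytic and not identically zero, and the $u_a$ are analytic and orthonormal. Put
\[
K^0=i\sum_{a=1}^r\sigma_a^{-1}u_au_a^*
\]
and extend it meromorphically. It is skew-adjoint on $\TT$, and $(K^0)^2=-S^\dagger$, which gives (3). Also $(K^0F)(K^0F)^*$ is a projection, so $K^0F$ is bounded.

Multiplication by the powers of $\omega$ acts freely on $\Sigma$. Make this construction at one point of each orbit, and define $K^0$ near the other points by invariance.

\smallskip

\emph{The real case.} The real polynomial solutions of $\tF\xi=0$ span a nonzero space that is preserved by $\xi\mapsto D^*\xi(\omega z)$. As in Lemma \ref{raise}, choose a real eigenvector $\xi$ of this map. Divide it by the monic greatest common divisor of its entries. The result is again a real eigenvector, and it vanishes nowhere.

Let $y_j$ be the $j$-th row of $F^*S^\dagger$, for $1\leq j\leq q$. On $\TT$ put
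\[
X_j=z^{e_j}(\xi^*\xi)^{-1/2}\,\xi\,y_j,\qquad K_j^0=X_j-X_j^*,
\]
where the integer $e_j$ is chosen to make $X_j$ invariant. The functions $X_j$ and $X_j^*$ are real and extend meromorphically to a neighbourhood of $\TT$. They satisfy
\[
\tF X_j=0,\qquad X_j^*F=0,\qquad\sum_jX_j^*X_j=S^\dagger .
\]
The function $K_j^0F=X_jF$ is bounded on $\TT$, since $y_jF$ is a row of $\Pi$. Finally, $EX_j=0$ and $X_j^*E=0$. Hence $\tr((K_j^0)^2E)=-\tr(X_j^*X_jE)$, and summing over $j$ gives (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
For each function $K_j^0$ in Lemma \ref{boundary}, there is a unique rational function $K_j$ with the following three properties. It has no poles on the Riemann sphere outside $\Sigma$, the difference $C_j=K_j-K_j^0$ is holomorphic near $\Sigma$, and $K_j(0)+K_j(\infty)=0$. If $\Sigma$ is empty, then $K_j=0$.

The functions $D^*K_j(\omega z)D$ and $-K_j(1/\bar z)^*$ have the same three properties, and so does $\overline{K_j(\bar z)}$ if $\FF=\RR$. By uniqueness, $K_j$ is invariant, skew-adjoint on $\TT$, and real if $\FF=\RR$. The product $K_jF$ has no finite poles and is $O(|z|^L)$ at infinity. Hence $K_j$ is admissible.

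By Lemma \ref{muholo}, the function
\[
\psi=\mu+\sum_j\tr(K_j^2E)
\]
is holomorphic in $\DD$ and vanishes at $0$. Near $\Sigma$, item (3) of Lemma \ref{boundary} and the two expressions for $E$ give
\[
\psi=\sum_j\Big[z\tr\big((\tF K_j^0)C_jB\big)+z\tr\big(C_j(K_j^0F)A\big)+\tr(C_j^2E)\Big].
\]
The functions $\tF K_j^0$, $K_j^0F$ and $C_j$ are holomorphic near $\Sigma$. Near the other points of $\TT$, the functions $S^\dagger$ and $K_j$ are holomorphic. So, in the part of $\DD$ close to $\TT$, $|\psi(z)|$ is at most a constant times $\|A(z)\|+\|B(z)\|$.

Therefore $\psi\in H^2$, and $\int\psi=\psi(0)=0$. Taking real parts and using \eqref{remu} and \eqref{eta}, we obtain
\begin{equation}\label{mean}
\int\sum_{a=1}^rh(\lambda_a)=\sum_j\eta(K_j)\geq0 .
\end{equation}

On the other hand, since $R$ has a gap,
\[
\int\sum_{a=1}^r\lambda_a\,h(\lambda_a)=\langle R,F\rangle=0 .
\]
The $\lambda_a$ are positive on $\TT\setminus\Sigma$, so $h$ must have a zero $s>0$. Combining the last identity with \eqref{mean} gives
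\[
\int\sum_{a=1}^r(\lambda_a-s)\,h(\lambda_a)\leq0 .
\]
As $h$ is strictly increasing, $(x-s)h(x)>0$ for $x\neq s$. The $\lambda_a$ are continuous, so all of them equal $s$ at every point of $\TT$.
\end{proof}

\end{document}
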